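# Spherical codes and the complexity of feasible methods for regularized nonconvex set-valued mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Predictor-corrector methods for regularized nonconvex set-valued mixed variational inequalities evaluate the operator only on the underlying uniformly prox-regular set. We ask how many such evaluations the best method needs on the worst set. The operator is assumed to be partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type (I) at a solution, with the test point ranging over the whole space. This solution is assumed to obey an a priori bound and to satisfy the inequality with a regularization coefficient $\gamma\in[0,\alpha)$. Put $\lambda=2\alpha(\alpha-\beta)/(\alpha-\gamma)^2-1$. For $0\le\lambda<1$ and small $\varepsilon$, we prove that accuracy $\varepsilon$ in dimension $d$ costs $A(d,\lambda)\ln(1/\varepsilon)$ evaluations, up to a factor polynomial in $d$. Here $A(d,\lambda)$ is the largest number of unit vectors with pairwise inner products at most $\lambda$; for $\gamma=0$ and $\beta=\alpha/4$ it is the kissing number. A bound independent of the dimension exists exactly when $\lambda<0$, and for $-1/4\le\lambda<0$ its order for randomized methods is $|\lambda|^{-1}\ln(1/\varepsilon)$. If the test point is confined to the underlying set, exponentially many evaluations are needed for all $0<\beta<\alpha$.

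**Keywords** Regularized nonconvex set-valued mixed variational inequalities · Prox-regularity · Predictor-corrector method · Oracle complexity · Spherical codes · Kissing number

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 52C17 · 90C60

## 1 Introduction

Many numerical methods for variational inequalities descend from the auxiliary principle of Glowinski et al. [10]. One evaluates the operator at a feasible point, solves a simpler problem built from that value, and so obtains the next feasible point. On a convex set nothing essential is lost by staying feasible: strongly monotone Lipschitz problems are solved at a linear rate that does not depend on the dimension, see for example [12]. The uniformly prox-regular sets of Clarke et al. [7] and Poliquin et al. [18] made it possible to carry such methods over to nonconvex constraints [6].

Pang et al. [17] stated that a predictor-corrector method converges on these sets from any starting point when the operator is partially relaxed monotone. Ansari and Balooee [2] found errors in the proof. They introduced regularized nonconvex set-valued mixed variational inequalities and gave a convergence theorem for partially $(\alpha,\beta)$-mixed relaxed and strongly monotone operators of type (I). Their constant $\beta$ must dominate the operator values along the whole run, which makes the theorem local (see Sect. 4). Their operator is defined only on the nonconvex set. This suggests a question. *For given $\alpha$ and $\beta$, how many evaluations at feasible points does it take to find a solution without a good starting point?*

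The closest results we know concern particular iterations. Barber and Ha [4] proved local convergence of projected gradient descent under a bound on the concavity of the set, and Liu and Barber [14] found sharp conditions for thresholding methods. Oymak et al. [16] obtained global convergence for least squares problems by conceding a factor $2$ in each nonconvex projection. For the operators studied here, if they vanish at the solution, that argument requires $\beta>3\alpha/4$. We know of no earlier bounds that cover all feasible methods.

In this paper, we answer the question in the oracle model of [15], under assumptions (A1)–(A3) of Sect. 3. These require the monotonicity inequality at a solution for all test points in the space, a regularization coefficient $\gamma$ at that solution, and an a priori bound. For $\gamma=0$ and small $\varepsilon$, the worst case over all uniformly prox-regular sets is as follows.

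- If $\beta>\alpha/2$, the number of evaluations is bounded independently of the dimension.
- If $\beta=\alpha/2$, it grows polynomially with the dimension.
- If $\beta<\alpha/2$, it grows exponentially. Up to a polynomial factor, the cost per digit is the size of an optimal spherical code with angle $\arccos(1-2\beta/\alpha)$.

Spherical codes govern the upper bound as well as the lower bound. Hence finding the exponential growth rate of the complexity is equivalent to finding that of spherical codes. In infinite dimension and just above the threshold $\beta=\alpha/2$, our bounds for randomized methods agree up to an absolute constant.

Several ingredients have antecedents. Black and So [5] met the kissing number in a different query problem, that of learning nearest-neighbor maps, and their lower bound also hides a point in a spherical packing. The counting in Lemma 3.1 is of the kind used for domination in digraphs [11]. Lemma 3.2 is a uniform version of the fact that replacing a mean by a random data point doubles the mean squared distance [3]. The guessing game in Proposition 3.4 is a form of the LeadingOnes problem [9].

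Section 3 contains the complexity bounds. The last section compares them with [2, 17], shows that the assumption on the test point cannot be dropped, and gives an explicit iteration for the whole dimension-free range.

## 2 Preliminaries and basic facts

Let $\mathcal H$ be a real Hilbert space and $CB(\mathcal H)$ the family of its nonempty closed bounded subsets. For a nonempty closed set $K\subseteq\mathcal H$, we write $P_K(x)$ for the set of points of $K$ nearest to $x$. A vector $\xi$ is a *proximal normal* to $K$ at $u$ if $u\in P_K(u+t\xi)$ for some $t>0$.

**Definition 2.1** [7, 18] The set $K$ is *uniformly $r$-prox-regular* if
$$\langle\xi,v-u\rangle\le\frac{\|\xi\|}{2r}\|v-u\|^2$$
for all $u,v\in K$ and all proximal normals $\xi$ at $u$.

**Definition 2.2** [2] An operator $T:K\to CB(\mathcal H)$ is *partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type (I)* on $K$ if
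$$\langle u^*-v^*,z-v\rangle\ge-\alpha\|z-u\|^2+\beta\|z-v\|^2\tag{2.1}$$
for all $u,v,z\in K$, $u^*\in T(u)$ and $v^*\in T(v)$. We call $z$ the *test point*.

We fix $0<\beta<\alpha$ and $0\le\gamma<\alpha$, and put
$$q=\frac{\sqrt{\alpha(\alpha-\beta)}}{\alpha-\gamma},\qquad\lambda=2q^2-1,\qquad\sigma(u,u^*)=\frac{2\alpha u-u^*}{2(\alpha-\gamma)}.$$
We always assume $q<1$, that is, $\lambda<1$. For $\gamma=0$ this is automatic, and $\lambda=1-2\beta/\alpha$.

**Lemma 2.1** *Let $u,v,u^*,v^*\in\mathcal H$. Then (2.1) holds for every $z\in\mathcal H$ if and only if*
$$\|\sigma(u,u^*)-\sigma(v,v^*)\|\le q\|u-v\|.$$

*Proof* Put $g=2\alpha(u-v)-(u^*-v^*)$. Expanding $\|z-u\|^2$ turns (2.1) into
$$\langle g,z-v\rangle\le\alpha\|u-v\|^2+(\alpha-\beta)\|z-v\|^2.\tag{2.2}$$
This holds for all $z$ exactly when $\|g\|^2\le4\alpha(\alpha-\beta)\|u-v\|^2$. ∎

We use two classical theorems.

**Lemma 2.2** (Kirszbraun [13]) *A $q$-Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ has a $q$-Lipschitz extension to $\mathcal H$.*

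**Lemma 2.3** (Turán, see [1]) *A graph with $n$ vertices and average degree $D$ has an independent set of at least $n/(1+D)$ vertices.*

**Definition 2.3** For $-1\le t<1$, a *$t$-code* is a set of unit vectors whose pairwise inner products are at most $t$. The largest size of a $t$-code in $\mathbb R^d$ is denoted by $A(d,t)$.

Thus $A(d,1/2)$ is the kissing number. Rankin [19] showed that $A(d,0)=2d$ and that $A(d,t)=\min\{d+1,1+\lfloor1/|t|\rfloor\}$ for $t<0$.

For $0<t<1$ and a unit vector $e$, the cap $\{x:\|x\|=1,\ \langle x,e\rangle\ge t\}$ lies in a ball of radius $\sqrt{1-t^2}$. By monotonicity of the surface area of convex bodies, its normalized measure is at most
$$(1-t^2)^{(d-1)/2}.\tag{2.3}$$
The caps around the points of a maximal $t$-code cover the sphere, so $A(d,t)\ge(1-t^2)^{-(d-1)/2}$.

The next lemma shows that small changes of angle and dimension cost only a constant factor. Averaging arguments of this kind are standard in coding theory, compare [8].

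**Lemma 2.4** *If $0\le\lambda<1$, there is $c=c(\lambda)\in(0,(1-\lambda)/8]$ such that*
$$A(d-1,\lambda-c/d)\ge c\,A(d,\lambda+c/d),\qquad\forall d\ge2.$$

*Proof* Let $e$ be a uniformly distributed unit vector in $\mathbb R^d$. For a fixed unit vector $x$, consider the event
$$\sqrt{\frac{1+\lambda}{4d}}\le\langle x,e\rangle\le\sqrt{\frac1{2d}}.\tag{2.4}$$
Its probability is positive for each $d\ge2$. It has a positive limit, because $\sqrt d\,\langle x,e\rangle$ converges in law to a standard Gaussian. Let $c\in(0,(1-\lambda)/8]$ be a lower bound for all these probabilities.

Given a $(\lambda+c/d)$-code, we can choose $e$ so that at least a fraction $c$ of its points satisfy (2.4). Project these points onto $e^\perp$. Any two of the projections have inner product at most
$$\lambda+\frac cd-\frac{1+\lambda}{4d}\le\lambda\Big(1-\frac1{2d}\Big)-\frac cd,$$
and the product of their norms lies in $[1-\frac1{2d},1]$. After normalization they form a $(\lambda-c/d)$-code. ∎

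## 3 Main results

Let $K$ be uniformly $r$-prox-regular, $T:K\to CB(\mathcal H)$ and $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$. The *regularized nonconvex set-valued mixed variational inequality* of [2] asks for $u\in K$ with $\varphi(u)<\infty$ and $u^*\in T(u)$ such that
$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K.\tag{3.1}$$
We also consider the same inequality with a constant coefficient:
$$\langle u^*,v-u\rangle+\gamma\|v-u\|^2+\varphi(v)-\varphi(u)\ge0,\qquad\forall v\in K.\tag{3.2}$$

Fix $R>0$. We call problem (3.1) *admissible* if it has a solution $(\hat u,\hat u^*)$ with the following properties.

- **(A1)** Inequality (2.1) holds with $(v,v^*)=(\hat u,\hat u^*)$ for all $u\in K$, $u^*\in T(u)$ and $z\in\mathcal H$.
- **(A2)** The pair $(\hat u,\hat u^*)$ satisfies (3.2).
- **(A3)** The point $\hat y=\sigma(\hat u,\hat u^*)$ satisfies $\|\hat y\|\le R$.

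Condition (A1) holds if $T$ is the restriction of an operator that satisfies Definition 2.2 on $\mathcal H$. It also allows operators that are multivalued and discontinuous away from $\hat u$. Condition (A2) follows from (3.1) when $\|\hat u^*\|\le2r\gamma$. The radius $r$ may vary from one problem to another.

**Definition 3.1** A *feasible method* knows $K$, $\varphi$ and all the constants, and may compute with them without restriction. It chooses points $u\in K$ successively, possibly at random, and receives an element of $T(u)$ for each. It then returns a point of $\mathcal H$. We denote by $\mathcal N(\mathcal H,\varepsilon)$ the least $N$ such that some feasible method with at most $N$ evaluations returns, on every admissible problem, a point within $\varepsilon$ of $\hat u$ with probability at least $2/3$. If there is no such $N$, we set $\mathcal N(\mathcal H,\varepsilon)=\infty$.

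We first reduce the problem to a search in a known set, by a change of variables of Wiener–Hopf type [20]. Let $G$ be the set of all pairs $(u,u^*)\in K\times\mathcal H$ with $\varphi(u)<\infty$ that satisfy (3.2), and let
$$Y=\{y\in\sigma(G):\|y\|\le R\}.$$
Neither set depends on $T$.

**Proposition 3.1** *The rule $J(\sigma(u,u^*))=u$, for $(u,u^*)\in G$, defines a nonexpansive map $J:Y\to K$. For an admissible problem, $\hat y\in Y$ and $J(\hat y)=\hat u$. If $y\in Y$, $u^*\in T(Jy)$ and $s=\sigma(Jy,u^*)$, then*
$$\|s-\hat y\|\le q\|y-\hat y\|.\tag{3.3}$$

*Proof* Let $(u,u^*),(v,v^*)\in G$. Adding their inequalities gives $\langle u^*-v^*,u-v\rangle\le2\gamma\|u-v\|^2$, that is,
$$\langle\sigma(u,u^*)-\sigma(v,v^*),u-v\rangle\ge\|u-v\|^2.$$
Hence $J$ is well defined and nonexpansive. The second assertion follows from (A2) and (A3). By (A1) and Lemma 2.1, $\|s-\hat y\|\le q\|Jy-J\hat y\|\le q\|y-\hat y\|$. ∎

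We call $s$ a *response* at $y$. Each response costs one evaluation. By (3.3), no point other than $\hat y$ can be its own response, so the pair $(\hat u,\hat u^*)$ is unique.

A response excludes every candidate for $\hat y$ that violates (3.3). The key observation is that candidates which fail to exclude one another produce a spherical code.

**Lemma 3.1** *Let $0<\bar q<1$, let $M=A(d,2\bar q^2-1)$, and let $V\subset\mathbb R^d$ be finite and nonempty. There is $y\in V$ such that, for every $s\ne y$, the set*
$$D(y,s)=\{x\in V:\|s-x\|>\bar q\|y-x\|\}$$
*has at least $|V|/(2M)$ elements.*

*Proof* Put $n=|V|$, and suppose that each $y\in V$ has some $s_y\ne y$ with $|D(y,s_y)|<n/(2M)$. Note that $y\in D(y,s_y)$. Join distinct points $x,y\in V$ when $x\in D(y,s_y)$ or $y\in D(x,s_x)$. The average degree of this graph is less than $n/M-2$. By Lemma 2.3 it has an independent set $I$ with $|I|>M$.

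Let $x,y\in I$ be distinct and put $\theta=\arcsin\bar q$. Since
$$\|(y-s_y)-(y-x)\|\le\bar q\|y-x\|,$$
the angle between $y-s_y$ and $y-x$ is at most $\theta$. Likewise the angle between $x-s_x$ and $x-y$ is at most $\theta$. So the angle between $y-s_y$ and $x-s_x$ is at least $\pi-2\theta$, whose cosine is $2\bar q^2-1$. The normalized vectors $y-s_y$, $y\in I$, therefore form a $(2\bar q^2-1)$-code with more than $M$ points. This is a contradiction. ∎

**Algorithm 3.1** Let $\mathcal H=\mathbb R^d$, $d\ge2$, and $\lambda\ge0$. With $c$ from Lemma 2.4, define $\bar q\in(q,1)$ and $\delta$ by
$$2\bar q^2-1=\lambda+\frac cd,\qquad\delta=\frac{c(1-q)\varepsilon}{16d}.$$
Start with a maximal subset $V$ of $Y$ whose points are more than $\delta$ apart, and repeat the following steps.

1. Choose $y\in V$ as in Lemma 3.1 and obtain a response $s$ at $y$.
2. If $\|y-s\|\le(1-q)\varepsilon$, return $Jy$. Otherwise replace $V$ by $V\setminus D(y,s)$.

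**Proposition 3.2** *On every admissible problem, Algorithm 3.1 returns a point within $\varepsilon$ of $\hat u$ after at most*
$$1+2c^{-1}d\,A(d,\lambda)\ln(1+2R/\delta)$$
*evaluations.*

*Proof* By (3.3),
$$(1-q)\|y-\hat y\|\le\|y-s\|\le2\|y-\hat y\|.$$
So if the algorithm stops, then $\|Jy-\hat u\|\le\|y-\hat y\|\le\varepsilon$.

The initial set $V$ contains a point $\bar y$ with $\|\bar y-\hat y\|\le\delta$. We have $\bar q-q\ge c/(4d)$. In a round that does not stop, $\|y-\hat y\|>(1-q)\varepsilon/2$, and therefore
$$\bar q\|y-\bar y\|-\|s-\bar y\|\ge(\bar q-q)\|y-\hat y\|-2\delta>0.$$
Thus $\bar y$ is never removed.

A comparison of volumes shows that initially $|V|\le(1+2R/\delta)^d$. Each round that does not stop multiplies $|V|$ by at most $e^{-1/(2M)}$, where $M=A(d,\lambda+c/d)\le c^{-1}A(d,\lambda)$ by Lemma 2.4. Since $V$ stays nonempty, the bound follows. ∎

For $\lambda<0$ the dimension can be removed. Passing from a response to a nearest point of $Y$ may double the distance to $\hat y$. A suitable random point loses only a factor $\sqrt2$ in root mean square.

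**Lemma 3.2** *Let $Y\subset\mathcal H$ be nonempty and bounded, $s\in\mathcal H$ and $\eta>0$. There is a finitely supported probability measure $\nu$ on $Y$ such that*
$$\int\|y-v\|^2\,d\nu(y)\le2\|s-v\|^2+\eta,\qquad\forall v\in Y.$$

*Proof* After a translation, $s=0$. For a finitely supported probability measure $\nu$ on $Y$, put
$$m=\int y\,d\nu,\qquad t=\int\|y\|^2d\nu,\qquad F(\nu)=t+\|m\|^2.$$
Take $h\in(0,1)$ with $h(1+(\operatorname{diam}Y)^2)\le\eta$, and choose $\nu$ with $F(\nu)\le\inf F+h^2$. Let $v\in Y$ and let $\delta_v$ be the unit mass at $v$. Then
$$-h^2\le F((1-h)\nu+h\delta_v)-F(\nu)=h\big(\|v\|^2-t+2\langle m,v\rangle-2\|m\|^2\big)+h^2\|v-m\|^2.$$
Hence $t-2\langle m,v\rangle-\|v\|^2\le\eta$, which is the required inequality. ∎

**Algorithm 3.2** Let $\lambda<0$ and $0<\varepsilon\le R/100$. Put
$$\eta=|\lambda|\varepsilon^2/6,\qquad N=\big\lceil|\lambda|^{-1}\ln(12R^2/\varepsilon^2)\big\rceil,\qquad s_0=0.$$
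For $n=0,\dots,N$, draw $y_n$ from a measure given by Lemma 3.2 for $s=s_n$. If $n<N$, let $s_{n+1}$ be a response at $y_n$. Return $Jy_N$.

**Proposition 3.3** *If $\lambda<0$ and $0<\varepsilon\le R/100$, then $\mathcal N(\mathcal H,\varepsilon)\le3|\lambda|^{-1}\ln(R/\varepsilon)$ in every Hilbert space $\mathcal H$.*

*Proof* Put $b_n=\mathbb E\|y_n-\hat y\|^2$. Lemma 3.2 with $v=\hat y$ and (3.3) give
$$b_0\le2R^2+\eta,\qquad b_{n+1}\le2q^2b_n+\eta=(1-|\lambda|)b_n+\eta.$$
Hence $b_N\le2R^2e^{-|\lambda|N}+\eta/|\lambda|\le\varepsilon^2/3$. By Markov's inequality, $\|Jy_N-\hat u\|\le\varepsilon$ with probability at least $2/3$. The bound on $N$ holds because $1+\ln12\le\ln100$. ∎

We turn to lower bounds, which come from a tree of codes. Fix integers $M\ge2$ and $L\ge1$, and numbers $\tau\in(0,1/2]$ and $\lambda'\in[-1/2,\lambda)$. Put $p=\sqrt{(1+\lambda')/2}$, so that $|\lambda'|\le p<q$. Let $E$ be a finite dimensional subspace of $\mathcal H$ of codimension at least $2$.

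To each word $\pi$ of length less than $L$ in the letters $1,\dots,M$, including the empty word, attach a $\lambda'$-code $e_{\pi1},\dots,e_{\pi M}$ in $E$. For a word $\omega$ of length $L$, write $e_j(\omega)=e_{\omega_1\dots\omega_j}$ and define
$$x_\omega=\frac R2\sum_{j=1}^L\tau^{j-1}e_j(\omega),\qquad s_{\omega,k}=\frac R2\Big(\sum_{j=1}^k\tau^{j-1}e_j(\omega)+\lambda'\tau^ke_{k+1}(\omega)\Big)\quad(0\le k<L).$$
Set $s_{\omega,L}=x_\omega$, and note that $\|x_\omega\|<R$. Let $k(\omega,\omega')$ be the length of the longest common prefix of two words, and put $\Delta_0=\sqrt{2(1-\lambda)}$.

**Lemma 3.3** *Suppose that one of the following conditions holds:*

*(i) $8\tau\le(q-p)\Delta_0$;*

*(ii) $\tau=1/2$, $\lambda'<0$, $\lambda'\le2\lambda$, and the codes attached to distinct words lie in orthogonal subspaces.*

*Then, for all words $\hat\omega$ and $\omega\ne\omega'$ of length $L$,*
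$$\|s_{\omega,k(\omega,\hat\omega)}-s_{\omega',k(\omega',\hat\omega)}\|<q\|x_\omega-x_{\omega'}\|.\tag{3.4}$$
*Moreover, $\|x_\omega-x_{\omega'}\|$ is at least $R\Delta_0\tau^{L-1}/4$ in case (i), and at least $\sqrt2\,R\,2^{-L}$ in case (ii).*

*Proof* Let $k=k(\omega,\omega')$, $e=e_{k+1}(\omega)$, $e'=e_{k+1}(\omega')$ and $\Delta=\|e-e'\|$. Since $e$ and $e'$ belong to one code, $\Delta\ge\sqrt{2(1-\lambda')}\ge\Delta_0$. With sums over $1\le j<L-k$, we have
$$x_\omega-x_{\omega'}=\tfrac R2\tau^k(e-e'+a),\qquad a=\sum_j\tau^j\big(e_{k+1+j}(\omega)-e_{k+1+j}(\omega')\big).$$
In case (i), $\|e-e'+a\|\ge\Delta-4\tau\ge\Delta_0/2$. In case (ii), $\|e-e'+a\|^2=\Delta^2+2\vartheta\ge2$, where $\vartheta=\sum_j\tau^{2j}<1$. This proves the last assertion.

To prove (3.4), assume by symmetry that $k(\omega,\hat\omega)\le k(\omega',\hat\omega)$. Then $k(\omega,\hat\omega)\le k$. If $k(\omega,\hat\omega)<k$, both words leave $\hat\omega$ at the same place with the same letter, and the left side of (3.4) is zero.

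Otherwise $k(\omega,\hat\omega)=k$, and the vector on the left is $\frac R2\tau^k(f+b)$, where
$$b=\sum_j\tau^jt_je_{k+1+j}(\omega'),\qquad|t_j|\le1.$$
Here $f=\lambda'(e-e')$ if $k(\omega',\hat\omega)=k$, and $f=\lambda'e-e'$ if $k(\omega',\hat\omega)>k$. In both cases $\|f\|\le p\Delta$, because $|\lambda'|\le p$ and
$$\tfrac{1+\lambda'}2\|e-e'\|^2-\|\lambda'e-e'\|^2=(1-\lambda')(\lambda'-\langle e,e'\rangle)\ge0.\tag{3.5}$$

In case (i), $\|b\|\le2\tau$, so
$$q\|e-e'+a\|-\|f+b\|\ge(q-p)\Delta-6\tau>0.$$
In case (ii), $\|f+b\|^2\le p^2\Delta^2+\vartheta$, so
$$q^2\|e-e'+a\|^2-\|f+b\|^2\ge\tfrac{\lambda-\lambda'}2\Delta^2+\lambda\vartheta\ge\lambda-\lambda'+\lambda\vartheta.$$
The last expression is positive if $\lambda\ge0$. If $\lambda<0$, it is at least $|\lambda|(1-\vartheta)>0$. ∎

The points $x_\omega$ alone would not give a hard problem, since for $\varphi\equiv0$ every isolated point of $K$ solves (3.1). We therefore replace each of them by a small circle.

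**Proposition 3.4** *Assume (i) or (ii) of Lemma 3.3, and suppose that the points $x_\omega$ are more than $2\varepsilon$ apart. Then $\mathcal N(\mathcal H,\varepsilon)\ge LM/100$. This bound holds even if the method need only come within $\varepsilon$ of some solution of (3.1), $K$ is a fixed finite union of disjoint circles, $\varphi=-\gamma\|\cdot\|^2$, and $T$ is single-valued and satisfies Definition 2.2 on all of $\mathcal H$.*

*Proof* Take a plane orthogonal to $E$, and let $Q$ be its rotation through a right angle. Let $\Gamma$ be the circle of radius $r$ about the origin in this plane, and fix $w_0\in\Gamma$. Put $K=\bigcup_\omega(x_\omega+\Gamma)$. Choose $r\in(0,\varepsilon]$ so small that $\|x_\omega\|+r\le R$ for all $\omega$, and that the two sides of each of the finitely many inequalities (3.4) differ by at least $2r$.

The set $K$ is uniformly $r$-prox-regular. Indeed, a unit proximal normal $\xi$ at $u=x_\omega+w$ is orthogonal to $Qw$. If $v$ lies on the same circle, then
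$$\langle\xi,v-u\rangle\le|\langle w/r,v-u\rangle|=\|v-u\|^2/(2r).$$
If $v$ lies on another circle, then $\|v-u\|\ge2r$, which gives the same bound.

For each word $\hat\omega$, put $\hat u=x_{\hat\omega}+w_0$ and define, for $w\in\Gamma$,
$$S(x_\omega+w)=\begin{cases}s_{\omega,k(\omega,\hat\omega)}+qQw,&\omega\ne\hat\omega,\\ \hat u,&\omega=\hat\omega.\end{cases}\tag{3.6}$$
This map is $q$-Lipschitz on each circle, and hence on $K$ by the choice of $r$. Extend it by Lemma 2.2 and put
$$T(u)=2\alpha u-2(\alpha-\gamma)S(u).\tag{3.7}$$
By Lemma 2.1, $T$ satisfies Definition 2.2 on $\mathcal H$.

We have $\hat u^*=T(\hat u)=2\gamma\hat u$, so (3.2) holds with equality at $(\hat u,\hat u^*)$. Since $\|\hat u\|\ge r$, we get $\|\hat u^*\|/(2r)\ge\gamma$, and (3.1) holds too. Also $\hat y=\hat u$, so the problem is admissible.

If $u=x_\omega+w$ solves (3.1), differentiation along its circle gives $\langle T(u),Qw\rangle=0$. For $\omega\ne\hat\omega$ this inner product equals $-2(\alpha-\gamma)qr^2\ne0$. Hence all solutions lie on $x_{\hat\omega}+\Gamma$, and a returned point is successful for at most one $\hat\omega$.

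Consider a deterministic method with $N$ evaluations. Suppose that the $i$th is made on the circle of $\omega^i$. Its value depends on $\hat\omega$ only through $k_i=k(\omega^i,\hat\omega)$. Put $\ell_0=0$ and $\ell_i=\max\{k_1,\dots,k_i\}$.

The sequence $(\ell_i)$ determines the whole run, by induction on $i$. If $\ell_i>\ell_{i-1}$, then $k_i=\ell_i$. Otherwise $k_i\le\ell_{i-1}$, and $k_i$ is determined by the first $\ell_{i-1}$ letters of $\hat\omega$, which the earlier steps have revealed.

There are $\binom{N+L}L$ nondecreasing sequences of length $N$ in $\{0,\dots,L\}$, so the method succeeds for at most that many words. Averaging over the random choices of a method that always succeeds with probability at least $2/3$, we obtain
$$\tfrac23M^L\le\binom{N+L}L.$$
Let $t=5/(3M)\le5/6$. Since $\binom{N+L}Lt^L(1-t)^N\le1$, it follows that
$$(10/9)^L\le\tfrac23(5/3)^L\le(1-t)^{-N}\le e^{6tN}=e^{10N/M}.$$
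As $\ln(10/9)>1/10$, we conclude that $N\ge LM/100$. ∎

We can now prove the two main theorems.

**Theorem 3.1** *Let $0\le\lambda<1$. There are constants $c_1,c_2>0$, depending only on $\lambda$, such that for all $d\ge3$ and $0<\varepsilon\le(1-\lambda)R/32$,*
$$\frac{c_1}{\ln d}\,A(d,\lambda)\ln\frac R\varepsilon\ \le\ \mathcal N(\mathbb R^d,\varepsilon)\ \le\ c_2\,d\,A(d,\lambda)\ln\frac{dR}\varepsilon.$$
*The upper bound is achieved by a deterministic method. The lower bound holds in the stronger form stated in Proposition 3.4.*

*Proof* The upper bound follows from Proposition 3.2.

For the lower bound, take $c$ from Lemma 2.4 and put
$$E=\mathbb R^{d-2},\qquad\lambda'=\lambda-\frac c{d-1},\qquad M=A(d-2,\lambda'),\qquad\tau=\frac{c\Delta_0}{32d}.$$
Then $M\ge2$, and two applications of Lemma 2.4 give
$$M\ge c\,A(d-1,\lambda)\ge c^2A(d,\lambda).$$
Attach the same optimal $\lambda'$-code to every word. Since $q-p\ge c/(4d)$, condition (i) of Lemma 3.3 holds.

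The assumption on $\varepsilon$ says that $\sqrt{\varepsilon/R}\le\Delta_0/8$. Let $L$ be the largest integer with $R\Delta_0\tau^{L-1}>8\varepsilon$. Then $L\ge1$, the points $x_\omega$ are more than $2\varepsilon$ apart, and
$$\tau^L\le\frac{8\varepsilon}{R\Delta_0}\le\sqrt{\varepsilon/R}.$$
Hence $L\ge\ln(R/\varepsilon)/(2\ln(1/\tau))$. Since $\ln(1/\tau)$ is at most a constant multiple of $\ln d$, Proposition 3.4 gives the result. ∎

**Theorem 3.2** *Let $\mathcal H$ be infinite dimensional and $0<\varepsilon\le R/100$. If $0\le\lambda<1$, then $\mathcal N(\mathcal H,\varepsilon)=\infty$. If $-1/4\le\lambda<0$, then*
$$\frac1{200|\lambda|}\ln\frac R\varepsilon\ \le\ \mathcal N(\mathcal H,\varepsilon)\ \le\ \frac3{|\lambda|}\ln\frac R\varepsilon.$$
*The upper bound holds for every $\lambda<0$.*

*Proof* The upper bound is Proposition 3.3.

If $\lambda\ge0$, let $M\ge3$ be arbitrary. If $-1/4\le\lambda<0$, let $M=1+\lfloor1/(2|\lambda|)\rfloor\ge3$. Put $\lambda'=-1/(M-1)$ and $\tau=1/2$. As codes take the vertex sets of regular simplices with $M$ vertices, centered at the origin and lying in mutually orthogonal subspaces. Then condition (ii) of Lemma 3.3 holds.

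For $L=\lfloor\log_2(R/(2\varepsilon))\rfloor$, the points $x_\omega$ are more than $2\varepsilon$ apart. Also $L\ge\log_2(R/\varepsilon)-2\ge\ln(R/\varepsilon)$. Proposition 3.4 gives $\mathcal N(\mathcal H,\varepsilon)\ge(M/100)\ln(R/\varepsilon)$, which proves both lower bounds. ∎

By Rankin's formula, the largest $\lambda$-code in an infinite dimensional space has $1+\lfloor1/|\lambda|\rfloor$ points when $\lambda<0$. So in Theorem 3.2 the cost per digit is again the size of an optimal code, now up to absolute constants. In Theorem 3.1 the two bounds differ by a factor $O(d\ln^2d)$, and we do not determine the exact polynomial factor.

**Corollary 3.1** *Fix $\alpha,\beta,\gamma,R$ with $\lambda<1$, and fix $0<\varepsilon\le R\min\{1/100,(1-\lambda)/32\}$. Then $\mathcal N(\mathbb R^d,\varepsilon)$ is bounded in $d$ if and only if*
$$(\alpha-\gamma)^2>2\alpha(\alpha-\beta).$$
*In the case of equality it lies between constant multiples of $d/\ln d$ and $d^2\ln d$. In the remaining case it grows exponentially, and*
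$$\ln\mathcal N(\mathbb R^d,\varepsilon)=\ln A(d,\lambda)+O(\ln d).$$

*Proof* The displayed condition is $\lambda<0$. Combine Proposition 3.3 and Theorem 3.1 with the facts following Definition 2.3. ∎

**Remark 3.1** The upper bounds do not use prox-regularity. For $\gamma=0$ the hard problems have $\varphi\equiv0$ and $T(\hat u)=0$. Taking $T=2\alpha(I-S)$, we see that both theorems also describe the cost of locating the fixed point of a $q$-contraction $S$ that can be evaluated only on a given closed set, when the fixed point lies in that set and has norm at most $R$. The threshold is $q=1/\sqrt2$, and the kissing number occurs at $q=\sqrt3/2$.

## 4 Some comments on predictor-corrector methods

The method of [2] is feasible, and so is that of [17] when it is started in $K$. The convergence statement [2, Theorem 3.1] assumes that $2r\beta$ is the sum of $\|\hat u^*\|$ and the supremum of the norms of the operator values used in the run. Let $u_0$ be the starting point and $u_0^*$ the first value. Taking $z=u=u_0$ in (2.1) gives
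$$\beta\|u_0-\hat u\|\le\|u_0^*\|+\|\hat u^*\|\le2r\beta.$$
That hypothesis thus places $u_0$ within $2r$ of a solution, and there is no conflict with Theorem 3.1 above.

The statement in [17] is global. It concerns (3.2) with $\gamma=0$ and $\varphi\equiv0$, for Lipschitz operators that satisfy (2.1) on $\mathcal H$ with $\beta=0$. This class contains all our hard problems with $\gamma=0$. Hence any feasible method that repairs that statement needs exponentially many evaluations in the worst case.

The sets in Proposition 3.4 are disconnected and have small $r$. The following example shows that exponential cost occurs for every $\lambda>0$ on the unit sphere as well, with $\varphi\equiv0$ and with $\gamma$ equal to the coefficient $\|\hat u^*\|/(2r)$ in (3.1).

**Example 4.1** Let $d$ be even, $K$ the unit sphere of $\mathbb R^d$, $r=R=1$, $\varphi\equiv0$ and $0<t<\lambda$. Let $Q$ be orthogonal and skew-symmetric. Since $\lambda<q$, we can choose $\eta>0$, independently of $d$, with
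$$\lambda^2+\eta^2\le q^2,\qquad\eta^2+2\eta\le(1-\lambda)(\lambda-t).$$
Given $\hat u\in K$, put $S(\hat u)=\hat u$, and put $S(u)=\lambda u+\eta Qu$ for those $u\in K$ with $\langle u,\hat u\rangle\le t$. For such $u$, the identity in (3.5) with $\lambda$ in place of $\lambda'$ gives
$$q^2\|u-\hat u\|^2-\|S(u)-\hat u\|^2\ge(1-\lambda)(\lambda-t)-\eta^2-2\eta\ge0.$$
So $S$ is $q$-Lipschitz. Extend it and define $T$ by (3.7). Then $T(\hat u)=2\gamma\hat u$, and the problem is admissible.

Outside the cap $\{u\in K:\langle u,\hat u\rangle>t\}$ we have $\langle T(u),Qu\rangle=-2(\alpha-\gamma)\eta\ne0$. Thus every solution of (3.1) lies in the cap. The values of $T$ outside the cap do not depend on $\hat u$.

Now take $\hat u$ uniformly at random. By (2.3), a method that makes $N$ evaluations and returns a point of $K$ meets the cap with probability at most $(N+1)(1-t^2)^{(d-1)/2}$.

Condition (A1) lets the test point range over $\mathcal H$, as in [17], whereas Definition 2.2 keeps it in $K$. With that restriction, no ratio $\beta/\alpha<1$ gives a tractable class.

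**Example 4.2** Let $\gamma=0$, $\varphi\equiv0$ and $0<\beta<\alpha$. Two independent normalized random sign vectors in $\mathbb R^{d-2}$ have inner product exceeding $q^2/2$ in absolute value with probability at most $2e^{-q^4(d-2)/8}$, see [1]. Hence there is a set $X$ of $M=\lfloor e^{q^4(d-2)/16}\rfloor$ unit vectors whose squared mutual distances lie in $[2-q^2,2+q^2]$.

Given $\hat x\in X$, put $s_{\hat x}=\hat x$ and $s_x=0$ for $x\ne\hat x$. We claim that, for $x,x',z\in X$ with $x\ne x'$,
$$2\langle s_x-s_{x'},z-x'\rangle<\|x-x'\|^2+q^2\|z-x'\|^2.\tag{4.1}$$
There are three cases.

- If $\hat x\notin\{x,x'\}$, the left side is zero.
- If $x=\hat x$, it equals $\|x-x'\|^2-\|x-z\|^2$, and $z$ cannot coincide with both $x$ and $x'$.
- If $x'=\hat x$, it equals $\|z-x'\|^2$, and (4.1) follows from $(1-q^2)(2+q^2)<2-q^2$.

Replace the points of $X$ by circles of radius $r$, and define $S$ and $T$ on their union $K$ as in (3.6) and (3.7), using the vectors $s_x$. By (2.2), Definition 2.2 requires
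$$2\langle S(u)-S(v),z-v\rangle\le\|u-v\|^2+q^2\|z-v\|^2,\qquad\forall u,v,z\in K.$$
For $u,v$ on one circle this holds because $S$ is $q$-Lipschitz there. For $u,v$ on different circles it follows from (4.1) when $r$ is small.

So $T$ is Lipschitz on $K$, satisfies Definition 2.2 on $K$, and vanishes at $\hat u=\hat x+w_0$. All solutions of (3.1) lie on the circle of $\hat x$, and the circles are more than $1$ apart. The counting in Proposition 3.4, with $L=1$, shows that at least $2M/3-1$ evaluations are needed to come within $1/2$ of a solution with probability $2/3$.

Algorithms 3.1 and 3.2 economize on evaluations, but they may require very costly computations with $K$. It is natural to look for a simple iteration in the range $\lambda<0$.

The usual step $u_{n+1}\in P_K(u_n-\rho u_n^*)$ with constant $\rho>0$ does not cover this range. Take $\gamma=0$, $q>1/2$, $K=\{-1,0,1\}$ and $u_0=1$. If $2\alpha\rho\le1$, the iterates for $T(u)=2\alpha(1-q)u$ stay at $1$. If $2\alpha\rho\ge1$, those for $T(u)=2\alpha(1+q)u$ alternate between $1$ and $-1$. In both cases $\hat u=0$ is missed. The remedy is to average before projecting, as in Wiener–Hopf iterations [20].

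**Algorithm 4.1** Let $\lambda<0$, and put
$$\mu=(\alpha-\gamma)(1-q^2),\qquad\zeta(u,u^*)=u-\frac{u^*-2\gamma u}{2\mu}.$$
Given $z_0\in\mathcal H$, compute for $n=0,1,2,\dots$
$$u_n\in\operatorname*{arg\,min}_{v\in K}\big\{\varphi(v)+\gamma\|v\|^2+\mu\|v-z_n\|^2\big\},\qquad u_n^*\in T(u_n),$$
$$z_{n+1}=(1+\lambda)z_n-\lambda\,\zeta(u_n,u_n^*).$$

For $\varphi\equiv0$ the auxiliary problem is a single projection onto $K$.

**Theorem 4.1** *Let $\mathcal H$ be finite dimensional, $\varphi$ lower semicontinuous and $\lambda<0$, and let a solution $(\hat u,\hat u^*)$ of (3.1) satisfy (A1) and (A2). Then Algorithm 4.1 is well defined. For every $z_0$ and all choices of $u_n$ and $u_n^*$, we have $u_n^*\to\hat u^*$ and*
$$\|u_n-\hat u\|\le2(1-\lambda^2)^{n/2}\|z_0-\zeta(\hat u,\hat u^*)\|.$$

*Proof* Put $\Phi=\varphi+\gamma\|\cdot\|^2$ and $\hat z=\zeta(\hat u,\hat u^*)$. Condition (A2) reads
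$$\Phi(v)-\Phi(\hat u)\ge2\mu\langle\hat z-\hat u,v-\hat u\rangle,\qquad\forall v\in K.\tag{4.2}$$
So the auxiliary objective is coercive on $K$ and has a minimizer.

Write $x=z_n-\hat z$, $h=u_n-\hat u$ and $a=\zeta(u_n,u_n^*)-\hat z$. Comparing the objective at $u_n$ and at $\hat u$, and using (4.2), we obtain $\|h\|^2\le2\langle h,x\rangle$. Equivalently, $\|h-x\|\le\|x\|$.

Since $\sigma(u,u^*)=q^2u+(1-q^2)\zeta(u,u^*)$, condition (A1) and Lemma 2.1 give
$$q^2\|h\|^2\ge\|q^2h+(1-q^2)a\|^2=q^2\|h\|^2+(1-q^2)\big(\|a\|^2-q^2\|h-a\|^2\big).$$
With $\kappa=2q^2=1+\lambda\in(0,1)$, it follows that
$$\|a\|^2\le q^2\|h-a\|^2\le\kappa\|h-x\|^2+\kappa\|x-a\|^2\le\kappa\|x\|^2+\kappa\|x-a\|^2.$$
Therefore
$$\|z_{n+1}-\hat z\|^2=\kappa\|x\|^2+(1-\kappa)\|a\|^2-\kappa(1-\kappa)\|x-a\|^2\le\kappa(2-\kappa)\|x\|^2.$$
As $\kappa(2-\kappa)=1-\lambda^2$ and $\|h\|\le2\|x\|$, the estimate follows. Finally, Lemma 2.1 gives $\sigma(u_n,u_n^*)\to\sigma(\hat u,\hat u^*)$, and hence $u_n^*\to\hat u^*$. ∎

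For $\gamma=0$, Theorem 4.1 applies whenever $\beta>\alpha/2$, with no condition on the starting point or on the iterates. By Corollary 3.1, no feasible method has a dimension-free guarantee on admissible problems for any $\beta\le\alpha/2$.
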